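\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Tracking Guarantees for Robust Feedback Optimization: A Short Proof by Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chan et al.\ bound the tracking error of ridge- and lasso-regularized feedback controllers that act on a stable linear plant through an inexact sensitivity. We give a shorter proof of their bound. A proximal gradient step dissipates a multiple of the squared input increment, and the plant error absorbs at most the same amount. When the two inequalities are added, the increment cancels and a scalar contraction remains. The argument treats both controllers at once, gives explicit constants, and removes the constant offset from the lasso bound. As in the original proof, the step size is small, the quadratic cost is uniformly strongly convex and smooth, the target is the minimizer of the regularized cost, and the steady state drifts with the state disturbance. The printed statement differs on the last three points, and scalar examples show that it is false if read literally.
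\end{abstract}

\section{Introduction}
Power grids and other large infrastructures must be kept near an efficient operating point while unmeasured disturbances move that point. Feedback optimization does this by feeding plant measurements into an optimization algorithm \cite{survey}. The algorithm needs the steady-state sensitivity of the plant, which is seldom known exactly. Chan et al.\ \cite{chan} respond to this uncertainty with ridge and lasso regularization. Their main closed-loop result \cite[Theorem~2]{chan} bounds the tracking error by a decaying transient plus terms for sensitivity mismatch and drift.

Guarantees of this kind usually rest on timescale separation. In continuous time, one combines a Lyapunov function for the algorithm with one for the distance of the plant to its steady state \cite{menta,timescale}. In discrete time, the works closest to ours scale the whole input increment by a small parameter. Simpson-Porco \cite{simpson} studies a damped projected controller with a sum of two Lyapunov functions. Belgioioso et al.\ \cite{sampled} study relaxed iterations, including proximal gradient descent, with a $2\times2$ comparison matrix. Carnevale et al.\ \cite{carnevale} obtain explicit thresholds for general operators with such a scaled increment.

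The lasso controller of \cite{chan} has no damping parameter. Its analysis nevertheless follows the comparison-matrix route, in five steps:
(i)~estimate the input increment, separately for each controller;
(ii)~invoke a contraction result for the forward-backward map;
(iii)~apply a Perron eigenvalue criterion to the resulting matrix;
(iv)~differentiate this criterion at step size zero;
(v)~bound the powers of the matrix.
Step (i) leaves a constant offset in the lasso bound. We know of no shorter published proof of this theorem.

In this paper, we do not estimate the increment at all. It appears on the favorable side of the controller inequality and on the unfavorable side of the plant inequality, so we let it cancel. None of the five steps is then needed. Our contributions are as follows.
\begin{itemize}
\item We prove the tracking bound for a stable linear plant, a uniformly strongly convex and smooth quadratic cost, and small step sizes. The proof adds two elementary inequalities and sums a geometric series.
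\item The same proof gives more. The constants are explicit, the lasso offset disappears, and any proper closed convex regularizer is allowed, even a time-varying one.
\item We state the bound in the form that the argument of \cite{chan} addresses (Section~\ref{sec:formulation}), and show by counterexamples that the differences from the printed wording are necessary.
\end{itemize}

The ingredients are classical. Our controller inequality is a variant of the basic proximal gradient inequality \cite{beck}, with a gradient error as in \cite{schmidt}. A related inequality is used in \cite[Proposition~1]{fes} to construct a merit function for the algorithm alone. Adding storage functions so that supply terms cancel is the principle of dissipativity theory \cite{willems}. Paying for outdated information with squared step lengths is familiar from asynchronous optimization \cite{bertsekas}. What we add is the observation that these ideas settle the theorem of \cite{chan} directly.

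Section~\ref{sec:background} sets up the problem, and Section~\ref{sec:design} writes both controllers in one form. Section~\ref{sec:guarantee} states the guarantee, which is proved in the Appendix. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Background and Problem Formulation}\label{sec:background}
\subsection{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|z\|_W=\sqrt{z^\top Wz}$ for $W\succeq0$. The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+d_{x,k},\qquad y_k=Cx_k+d_{y,k},
\end{equation}
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$, and $A$ has spectral radius $\rho(A)<1$. Define
\begin{align*}
G&=(I-A)^{-1}B,\qquad H=CG,\\
d_k&=C(I-A)^{-1}d_{x,k}+d_{y,k},\\
x_{\mathrm{ss},k}&=Gu_k+(I-A)^{-1}d_{x,k}.
\end{align*}
Fix any $\bar Q\succ0$, and let $P\succ0$ solve $A^\top PA-P+\bar Q=0$. Since $\|Ae\|_P^2=\|e\|_P^2-\|e\|_{\bar Q}^2$, there is $a\in(0,1)$ with
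\begin{equation}\label{eq:a}
\|Ae\|_P\le a\|e\|_P\qquad\text{for all }e\in\mathbb R^n.
\end{equation}

For a proper closed convex function $g$ and $\eta>0$, let $\prox_{\eta g}(z)=\argmin_u\{\eta g(u)+\frac12\|u-z\|^2\}$. We use three textbook facts \cite{bauschke}.
\begin{itemize}
\item[(F1)] If $f$ is convex and differentiable on $\mathbb R^m$, a minimizer $u$ of $f+g$ satisfies $-\nabla f(u)\in\partial g(u)$. In particular, $u=\prox_{\eta g}(z)$ satisfies $z-u\in\eta\,\partial g(u)$.
\item[(F2)] If $\zeta\in\partial g(u)$ and $\zeta'\in\partial g(u')$, then $(\zeta-\zeta')^\top(u-u')\ge0$.
\item[(F3)] The map $\prox_{\eta g}$ is $1$-Lipschitz.
\end{itemize}

\subsection{Example: The Size of a Proximal Step}
Timescale separation suggests that the input increment should be at most a constant times $\eta$ times the distance to the optimizer. This fails for proximal steps. Consider $\frac12u^2+|u|$, which is minimized at $0$, and let $\eta\in(0,1)$. The proximal gradient step from $u=\eta$ lands exactly at $0$, so the increment equals the entire distance to the optimizer. This is why the increment estimate in \cite{chan} carries an additive term, and why we avoid such an estimate.

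\subsection{Problem Formulation}\label{sec:formulation}
Let $\hat H$ be an estimate of $H$, let $R,Q\succeq0$ and $\lambda\ge0$ be weights, and let $r_k$ be a reference. For $\sigma_k\ge0$ and a proper closed convex function $g_k$, define
\begin{align*}
f_k(u)&=\|u\|_R^2+\lambda\|\hat Hu+d_k-r_k\|_Q^2+\sigma_k\|u\|^2,\\
u_k^*&=\argmin_u\ \{f_k(u)+g_k(u)\}.
\end{align*}
The ridge problem of \cite{chan} has $\sigma_k=\rho_{\mathrm{gen}}$ and $g_k=0$. The lasso problem has $\sigma_k=0$ and $g_k(u)=\rho_{\mathrm{col}}^\top|u|$, where $\rho_{\mathrm{col}}$ has nonnegative entries. We allow dependence on $k$ because the weights prescribed in \cite{chan} may vary with $k$.

\begin{assumption}\label{ass}
There are $0<\mu\le L$ such that the Hessian $S_k=2(R+\lambda\hat H^\top Q\hat H+\sigma_kI)$ of $f_k$ satisfies $\mu I\preceq S_k\preceq LI$ for all $k$.
\end{assumption}

Thus $u_k^*$ exists and is unique. Define the errors
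\[
v_k=u_k-u_k^*,\quad e_k=x_k-x_{\mathrm{ss},k},\quad
w_k=\begin{bmatrix}\|v_k\|\\ \|e_k\|_P\end{bmatrix},
\]
and write $\Delta z_k=z_{k+1}-z_k$ for any sequence $z$. The claim of \cite[Theorem~2]{chan} is that, for all sufficiently small step sizes $\eta$, there are $\kappa_1,\kappa_2>0$ and $c\in[0,1)$ such that
\begin{equation}\label{eq:goal}
\|w_k\|\le\kappa_1c^k\|w_0\|+\kappa_2\frac{c}{1-c}\Big\|\sup_{0\le i<k}q_i\Big\|.
\end{equation}
The supremum is taken entrywise (it is zero for $k=0$), and
\begin{equation}\label{eq:q}
q_k=\begin{bmatrix}
\eta\bar c_1\|H-\hat H\|\|u_k\|+\|\Delta u_k^*\|\\
\eta c_3\|H-\hat H\|\|u_k\|+c_4\|\Delta d_{x,k}\|+\eta c_5
\end{bmatrix}.
\end{equation}
Here $\bar c_1=2\lambda\|\hat H^\top Q\|$, $c_3=\bar c_1\lambda_{\max}(P)\|G\|$, and $c_4=\lambda_{\max}(P)\|(I-A)^{-1}\|$. The offset is $c_5=0$ for ridge and $c_5=2\lambda_{\max}(P)\|G\|\|\rho_{\mathrm{col}}\|$ for lasso.

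Our formulation follows the proof in \cite{chan} at three points where the printed statement differs from it.
\begin{enumerate}
\item The statement takes $u_k^*$ to solve a min-max problem, which \cite[Theorem~1]{chan} identifies with the regularized problem. The proof uses only that $u_k^*$ minimizes the regularized cost. Our result therefore covers the min-max solution whenever the two coincide.
\item The statement has $\Delta d_k$ in place of $\Delta d_{x,k}$. In the proof, this term bounds the motion of $x_{\mathrm{ss},k}$, and $\|(I-A)^{-1}\|$ is the Lipschitz constant of $x_{\mathrm{ss},k}$ with respect to $d_{x,k}$. If $\|\Delta d_{x,k}\|\le\beta\|\Delta d_k\|$ for some $\beta\ge1$ and all $k$, the printed form follows from \eqref{eq:goal} on replacing $\kappa_2$ by $\beta\kappa_2$.
\item Assumption~\ref{ass} is absent from the statement but is taken for granted in the appendix of \cite{chan}.
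\end{enumerate}
Section~\ref{sec:examples} shows that the literal statement fails at each of these points.

\section{Robust Feedback Optimization}\label{sec:design}
\subsection{A Common Form of the Controllers}
Let $K=2\lambda\hat H^\top Q$, so that $\|K\|=\bar c_1$. Both controllers of \cite{chan} are instances of
\begin{equation}\label{eq:controller}
\begin{split}
u_{k+1}&=\prox_{\eta g_k}(u_k-\eta h_k),\\
h_k&=2(R+\sigma_kI)u_k+K(y_k-r_k).
\end{split}
\end{equation}
The proximal map is the identity for ridge and soft thresholding for lasso. A nonempty closed convex input constraint is covered by adding its indicator function to $g_k$, in which case $u_k^*$ is the constrained minimizer.

\subsection{Error Dynamics}
From \eqref{eq:plant} we have $y_k=Ce_k+Hu_k+d_k$ and $x_{k+1}-x_{\mathrm{ss},k}=Ae_k$. Consequently,
\begin{align}
h_k&=\nabla f_k(u_k)+KCe_k+K(H-\hat H)u_k,\label{eq:h}\\
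e_{k+1}&=Ae_k-G\Delta u_k-(I-A)^{-1}\Delta d_{x,k}.\label{eq:e}
\end{align}
The plant perturbs the controller through $KCe_k$, and the controller perturbs the plant through the increment $\Delta u_k$.

\section{Performance Guarantee}\label{sec:guarantee}
Choose $\theta\in(0,1]$ so small that the norm $\|e\|_\theta\triangleq\theta\|e\|_P$ satisfies
\begin{equation}\label{eq:theta}
\|Gs\|_\theta\le\sqrt{(1-a)/2}\,\|s\|\qquad\text{for all }s\in\mathbb R^m.
\end{equation}
Let $\ell=\|KCP^{-1/2}\|/\theta$, so that $\|KCe\|\le\ell\|e\|_\theta$, and set
\begin{equation}\label{eq:eta}
\eta^*=\min\Big\{\frac1{2L},\ \frac{1-a}{\mu+\ell^2/\mu}\Big\}.
\end{equation}
Mismatch and drift enter through
\[
\delta_k=2\eta\|K(H-\hat H)u_k\|+\|\Delta u_k^*\|+\|(I-A)^{-1}\Delta d_{x,k}\|_P.
\]

\begin{theorem}\label{thm}
Let $\rho(A)<1$ and let Assumption~\ref{ass} hold. For $\eta\in(0,\eta^*]$ and $c=\sqrt{1-\eta\mu}$, every trajectory of \eqref{eq:plant} and \eqref{eq:controller} satisfies
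\begin{equation}\label{eq:main}
\|w_k\|\le\frac1\theta\Big(c^k\|w_0\|+\sum_{i=0}^{k-1}c^{k-1-i}\delta_i\Big),\qquad k\ge0.
\end{equation}
In particular, \eqref{eq:goal} holds with
\[
\kappa_1=1/\theta,\qquad \kappa_2=\sqrt{8+2/\lambda_{\max}(P)}\,\big/\,\theta,
\]
and it remains valid if $c_3$ and $c_5$ are replaced by zero.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

The constants $\kappa_1$ and $\kappa_2$ depend on neither $\eta$ nor $g_k$. If $\hat H=H$ and both $u_k^*$ and $d_{x,k}$ are constant, then $\delta_k=0$, and the lasso controller converges linearly to $u_k^*$. In the same situation, the bound of \cite{chan} retains a term proportional to $\|\rho_{\mathrm{col}}\|$. The threshold \eqref{eq:eta} is chosen for brevity, and we do not claim that it exceeds the implicit threshold of \cite{chan}.

\begin{remark}
As in \cite{chan}, the right-hand side of the bound contains $\|u_i\|$, so it does not imply boundedness under arbitrary mismatch. Suppose that $\epsilon=\|K(H-\hat H)\|<\mu/4$. Inserting $\|u_k\|\le\|v_k\|+\|u_k^*\|$ into the recursion \eqref{eq:recursion} below gives the contraction factor $c+2\eta\epsilon\le1-\eta(\mu/2-2\epsilon)<1$. The errors are then bounded whenever $u_k^*$ and $\Delta d_{x,k}$ are.
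\end{remark}

\section{Examples}\label{sec:examples}
We justify the three points of Section~\ref{sec:formulation} on the scalar plant $A=B=\frac12$, $C=1$, with $\hat H=H=G=1$. Unless stated otherwise, $R=Q=\lambda=r_k=1$ and the disturbances vanish. Each example works for every $\eta>0$.

\smallskip\noindent\emph{$\bullet$ The target.}
With uncertainty radius $\frac12$, the min-max problem of \cite{chan} is
\[
\min_u\max_{|\Delta_H|\le1/2}\ u^2+\big((1+\Delta_H)u-1\big)^2.
\]
The inner maximum is the convex function $u^2+(|u-1|+|u|/2)^2$. It equals $u^2+(1-u/2)^2$ on $[0,1]$ and is minimized at $\frac25$. The ridge weight prescribed in \cite{chan} is
\[
\rho_{\mathrm{gen}}=\tfrac12\,\big\|(\tfrac25,-\tfrac35)\big\|\big/\tfrac25=\sqrt{13}/4,
\]
and the regularized minimizer is $\bar u=1/(2+\rho_{\mathrm{gen}})\ne\frac25$. The ridge loop started at $u_0=x_0=\bar u$ stays there, while $q_k=0$. Hence \eqref{eq:goal} fails for the target $\frac25$. The identification in \cite[Theorem~1]{chan} breaks down here because its worst-case formula lets the uncertainty act on the input cost as well.

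\smallskip\noindent\emph{$\bullet$ The disturbance.}
Keep this controller, and let $d_{x,k}=(-1)^k$ and $d_{y,k}=-2(-1)^k$. Then $d_k=0$ and $u_k^*$ is constant. With $\Delta d_k$ in place of $\Delta d_{x,k}$ in \eqref{eq:q}, we would have $q_k=0$, and \eqref{eq:goal} would force $e_k\to0$ and $\Delta u_k\to0$. This contradicts \eqref{eq:e}, whose last term has modulus $4$.

\smallskip\noindent\emph{$\bullet$ Strong convexity.}
Take the lasso controller with $R=Q=0$ and $\rho_{\mathrm{col}}=1$, and let $x_0=u_0>0$. Then $u_k^*=0$, $u_k=\max\{u_0-k\eta,0\}$, $\|w_0\|=u_0$, and $q_k$ does not depend on $u_0$. Fix $k$ with $\kappa_1c^k<1$ and let $u_0\to\infty$. This violates \eqref{eq:goal} for any constants that are independent of the initial condition.

\section{Conclusion}\label{sec:conclusion}
For a stable linear plant and a uniformly strongly convex and smooth quadratic cost, we derived the small-step tracking bound of robust feedback optimization from one cancellation. The derivation needs no increment estimate, no comparison matrix, and no distinction between regularizers, and it eliminates the lasso offset. It concerns the regularized minimizer. Designing controllers that track the exact min-max solution when the two differ is a natural next question.

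\appendix
\subsection{Supporting Lemmas}
The first lemma bounds what an input increment $s$ costs the plant. The second shows that the controller pays this cost.

\begin{lemma}\label{lem:plant}
For all $e\in\mathbb R^n$ and $s\in\mathbb R^m$,
\[
\|Ae-Gs\|_\theta^2\le a\|e\|_\theta^2+\tfrac12\|s\|^2.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:a} and \eqref{eq:theta},
\[
\|Ae-Gs\|_\theta\le\sqrt a\cdot\sqrt a\,\|e\|_\theta+\sqrt{1-a}\cdot\|s\|/\sqrt2.
\]
Apply the Cauchy--Schwarz inequality with the unit vector $(\sqrt a,\sqrt{1-a})$.
\end{proof}

\begin{lemma}\label{lem:controller}
Let Assumption~\ref{ass} hold and $0<\eta\le1/(2L)$. For $\xi\in\mathbb R^m$, let $u^+=\prox_{\eta g_k}(u_k-\eta\nabla f_k(u_k)-\eta\xi)$. Then $v^+=u^+-u_k^*$ and $s=u^+-u_k$ satisfy
\[
\|v^+\|^2+\tfrac12\|s\|^2\le(1-\eta\mu)\|v_k\|^2+\frac\eta\mu\|\xi\|^2.
\]
\end{lemma}
\begin{proof}
Write $v=v_k$ and $S=S_k$. By (F1), we have $-s/\eta-\nabla f_k(u_k)-\xi\in\partial g_k(u^+)$ and $-\nabla f_k(u_k^*)\in\partial g_k(u_k^*)$. Since $\nabla f_k(u_k)-\nabla f_k(u_k^*)=Sv$, (F2) gives
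\begin{align*}
0&\ge2(s+\eta Sv+\eta\xi)^\top v^+\\
&=\|v^+\|^2-\|v\|^2+\eta\|v\|_S^2+\big(\|s\|^2-\eta\|s\|_S^2\big)\\
&\quad+\eta\big(\|v^+\|_S^2+2\xi^\top v^+\big),
\end{align*}
where the equality follows by expanding $s=v^+-v$. Now $\|v\|_S^2\ge\mu\|v\|^2$. The first bracket is at least $\frac12\|s\|^2$, because $\eta L\le\frac12$. The second is at least $\mu\|v^+\|^2+2\xi^\top v^+\ge-\|\xi\|^2/\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{app:proof}
We work in the norm $N(v,e)=(\|v\|^2+\|e\|_\theta^2)^{1/2}$. A step without mismatch and drift contracts $N$, and the triangle inequality handles the rest.

\begin{proof}
Take $u^+$, $v^+$, and $s$ from Lemma~\ref{lem:controller} with $\xi=KCe_k$. When the two lemmas are added, $\frac12\|s\|^2$ cancels:
\begin{align*}
N(v^+,Ae_k-Gs)^2
&\le(1-\eta\mu)\|v_k\|^2+\Big(a+\frac{\eta\ell^2}\mu\Big)\|e_k\|_\theta^2\\
&\le c^2N(v_k,e_k)^2,
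\end{align*}
where the last inequality uses \eqref{eq:eta}.

Let $z=u_{k+1}-u^+$. By \eqref{eq:h} and (F3), $\|z\|\le\eta\|K(H-\hat H)u_k\|$. By \eqref{eq:e},
\begin{align*}
(v_{k+1},e_{k+1})&=(v^+,Ae_k-Gs)+(z,-Gz)\\
&\quad-\big(\Delta u_k^*,(I-A)^{-1}\Delta d_{x,k}\big).
\end{align*}
Since $N(z,-Gz)\le2\|z\|$ by \eqref{eq:theta}, and $\theta\le1$, we obtain
\begin{equation}\label{eq:recursion}
N(v_{k+1},e_{k+1})\le c\,N(v_k,e_k)+\delta_k.
\end{equation}
Iterating and using $\theta\|w_k\|\le N(v_k,e_k)\le\|w_k\|$ proves \eqref{eq:main}.

To pass to \eqref{eq:goal}, let $q_{i,1}$ and $q_{i,2}$ be the entries of $q_i$. Even with $c_3=c_5=0$, we have
\[
\delta_i\le2q_{i,1}+\frac{q_{i,2}}{\sqrt{\lambda_{\max}(P)}}\le\sqrt{4+1/\lambda_{\max}(P)}\,\|q_i\|.
\]
Finally, $\eta\mu\le\frac12$ gives $c\ge1/\sqrt2$, so that $\sum_{j\ge0}c^j\le\sqrt2\,c/(1-c)$. Substituting both estimates into \eqref{eq:main} yields \eqref{eq:goal}.
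\end{proof}

\end{document}
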